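# The Worst-Case Price of an Unknown Popularity Profile for Rented and Purchased Caches under I.I.D. Requests

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider a service that pays for cache space and observes $T$ i.i.d. requests for equal-sized files. When the cache is large, sublinear regret against the best static cache is impossible. We therefore compare with the best online policy that is told the popularity profile, that is, the request distribution up to the names of the files. We bound the shortfall uniformly over all distributions, cache sizes and library sizes. For a fixed-size cache rented slot by slot at a fixed price, the optimal worst-case shortfall is $\Theta(\sqrt T)$, whereas the existing R-LFU and R-FTPL policies can fall short by $\Omega(T)$. For arbitrary per-slot price menus, an efficient policy achieves $O(\sqrt{T\log T})$. For every cost that ignores file names and does not penalize postponement, which covers fetch costs, minimum lease terms and purchases, some policy achieves $O(T\log\log T/\log T)$. That policy knows $T$ and need not be efficient. The same order is unavoidable for the one-time purchase of a large cache.**

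## I. Introduction

Edge storage is increasingly sold as a service, so a content provider must decide whether to pay for a cache as well as what to put in it. Prakash, Karamchandani and Moharir [1] model this with a library of $L$ files and a cache of size $C$ that costs $P$ in each slot in which it is rented. Their policy R-FTPL has regret $O(\sqrt{CT\log L})$ against the best static choice. Its regret is bounded in $T$ for each fixed i.i.d. source with nonzero gaps.

These guarantees say little about large caches, and the static benchmark is itself the obstacle. Suppose that requests are uniform on a random set of $T$ out of $T^2$ files, and that $C=T$. The best static cache scores $T$ hits, while no online policy expects more than $T/2+2$. The practical question is whether a cache is worth its price given how quickly its contents can be learned.

An operator who is told the *popularity profile* can answer this question. She may know, for instance, that demand is Zipf with exponent $0.8$, without knowing which file has which rank. She can then compute the optimal online policy. No policy that ignores file names does better on that workload, however well it is tuned.

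We ask how much is lost by not being told the profile, and call the loss *excess regret*. For a free cache of fixed size it is zero, because Least Frequently Used (LFU) is optimal for every profile. The question arises once storage has a price, and the answer depends sharply on the type of contract.

### A. Our Contributions

Excess regret is defined for fully observed i.i.d. requests and equal-sized files. Our upper bounds on it do not depend on the distribution, the prices, the cache size or the library size.

- **Fixed-price rental.** In the model of [1], the optimal worst-case excess regret is $\Theta(\sqrt T)$, and a simple policy attains it. Both policies of [1] can have excess regret $\Omega(\sqrt{CT})$ for every $C\le T/2$.
- **Short-term contracts.** When the rent is an arbitrary function of the slot and the cache size, an efficient policy has excess regret $O(\sqrt{T\log T})$. A factor $\sqrt{\log T}$ separates this from our lower bound. The policy can be combined with R-FTPL to keep the guarantees of [1].
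- **General contracts.** For every cost that ignores file names and does not penalize postponement, some policy has excess regret $O(T\log\log T/\log T)$. This is tight for a one-time purchase with $C=T$ and $L=T^2$. The policy knows $T$, and we make no claim about its efficiency.

### B. Related Work

Static regret for caching is studied in [2]–[5], and for rented resources in [1], [6]. Its adversarial minimax order for a free cache is $\sqrt{CT}$ when $L\ge 2C$ and $T$ is large [2], [3]. Elastic caching [7] gives multiplicative guarantees against the offline optimum. To our knowledge, no earlier work on priced caches bounds the gap to the optimal online policy by $o(T)$ uniformly in the cache size.

Our benchmark is a sequential form of the permutation-invariant oracle of Robbins [8]. That oracle has been used for distribution estimation in [9]–[11]. The optimal excess Kullback–Leibler risk from a Poisson sample of mean size $n$ is $n^{-2/3}$, up to logarithms of $n$ and of the alphabet size [11]. Through Pinsker's inequality this rate corresponds to $T^{2/3}$ over $T$ slots, and it does not address costs that link different slots.

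Our second policy uses the Good–Turing correction [12], [13]. Yi and You [14] apply low-pass filtering to this correction to estimate the mass at one given count. We need cumulative masses at all counts simultaneously, and we use a Gaussian-windowed sinc filter [15].

The analysis of general contracts draws on work on predicting unseen species [16], [17]. The use of the three-lines theorem follows [17], [18], and Laguerre polynomials appear in a related lower bound in [19]. Those works concern estimation. Our main new step is an online simulation (Lemma 10) that turns such extrapolation into the imitation of an arbitrary control policy. Designing online algorithms through the minimax theorem is an established method; see, for example, [20]. Lemma 1 is a classical argument from selection theory [21], and our first policy uses the gradient step of [22].

## II. System Setup

### A. Cache Configuration

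The library is $\{1,\dots,L\}$. At the start of slot $t\in\{1,\dots,T\}$ the service chooses a set $S_t$ of files to cache. The empty set means that it holds no cache. We call $(S_1,\dots,S_T)$ a *schedule*.

### B. File Requests and Caching Policy

One request $x_t$ arrives after $S_t$ is chosen. It is observed whether or not a cache is held. Unless stated otherwise, requests are i.i.d. from an unknown distribution $\mu$. A policy chooses $S_t$ using $x_1,\dots,x_{t-1}$ and private randomness.

Let $N_i(n)$ be the number of requests for file $i$ among the first $n$, and let $\Phi_r(n)=|\{i:N_i(n)=r\}|$. The *LFU order* sorts files by decreasing count and breaks ties uniformly at random. Let $H_n(k)$ be the total $\mu$-probability of the first $k$ files in this order, averaged over the tie-breaking. It is a random function that the policy does not observe. The *profile* $[\mu]$ is the sorted list of the entries of $\mu$.

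### C. Reward and Rent Cost

A *market* is a known function $\Gamma$ from schedules to $[0,\infty]$. It vanishes on the all-empty schedule and is unchanged when the files are renamed. Policies may produce only schedules of finite cost. The utility of a policy $\pi$ is
$$U^\pi(\mu)=\mathbb E\Big[\sum_{t=1}^T \mathbf 1\{x_t\in S_t\}-\Gamma(S_1,\dots,S_T)\Big].$$
We consider three classes of markets.

1. *Short-term markets* have $\Gamma=\sum_t P_t(|S_t|)$, with arbitrary $P_t(k)\in[0,\infty]$ and $P_t(0)=0$.
2. *Fixed-price markets* are the short-term markets of [1]. The only available sizes are $0$ and $C$, and $P_t(C)=P\in[0,1]$.
3. *Deferrable markets* satisfy, for every schedule,
$$\Gamma(\emptyset,S_1,\dots,S_{T-1})\le\Gamma(S_1,\dots,S_T).$$

The third class contains all time-invariant price menus, per-file fetch costs, activation fees, minimum lease terms (leases may outlast the horizon), budget constraints, and sums of these. It also contains the *purchase market*, in which one payment of $B$ buys a cache holding up to $C$ files for all remaining slots.

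### D. Performance Metric

A policy is *neutral* if its utility is unchanged when the entries of $\mu$ are permuted. Let $\bar U^\pi(\mu)$ be the average utility of $\pi$ over all permutations of $\mu$. Any policy becomes neutral, with utility $\bar U^\pi$, if it privately renames the files at random. Hence
$$V(\mu):=\max_{\pi\text{ neutral}}U^\pi(\mu)=\max_\pi\bar U^\pi(\mu).$$
The maximizer may depend on $\mu$, so $V(\mu)$ is the value obtained by an operator who knows the profile. The *excess regret* of $\pi$ is
$$\mathcal E^\pi(\mu)=V(\mu)-U^\pi(\mu).$$
In a fixed-price market, this is the static regret of $\pi$ minus the smallest static regret that any neutral policy has on the same $\mu$. Bounding it gives instance-optimal regret with leading constant one.

Logarithms are natural and $T\ge3$. Hidden constants and the letter $c$ denote absolute constants. We write $\mathrm{Poi}(\lambda;r)=e^{-\lambda}\lambda^r/r!$, which is zero for $r<0$.

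## III. Policies

The R-LFU policy of [1] rents when the past requests for the $C$ most requested files exceed the accumulated rent. R-FTPL adds Gaussian noise to this comparison. Both select and evaluate the files on the same data, so both overestimate the hit rate.

### A. Shadow LFU (S-LFU)

For fixed-price markets, S-LFU simulates an LFU cache and learns from the hits that this cache would have scored.

**Algorithm 1** S-LFU

1. Set $\rho_1=0$. In each slot $t$, perform steps 2–4.
2. Let $\Lambda_t$ be the first $C$ files in the LFU order.
3. Cache $\Lambda_t$ with probability $\rho_t$. Otherwise do not rent.
4. Receive $x_t$ and set $z_t=\mathbf 1\{x_t\in\Lambda_t\}-P$. Let $\rho_{t+1}$ be the projection of $\rho_t+z_t/\sqrt t$ onto $[0,1]$.

### B. Good–Turing LFU (GT-LFU)

For short-term markets, GT-LFU estimates the whole curve $H_n$. Let $n\ge1$ and $R_0=\lceil80\log(n+1)\rceil$. For $0\le r<R_0$, put $g_r(m)=m\mathbf 1\{m=r\}$. For $r\ge R_0$, choose $R\in\{R_0,2R_0,4R_0,\dots\}$ with $R\le r<2R$, and put
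$$\theta=\sqrt{R_0/R},\qquad K_R(j)=\frac{\sin\theta j}{\pi j}\,e^{-j^2/(2R)},\qquad K_R(0)=\frac\theta\pi,$$
$$g_r(m)=m\,K_R(r-m)\,\mathbf 1\{R/2\le m\le3R\}.$$
Write $N_i=N_i(n)$ and $\hat W_r=\sum_i g_r(N_i)$. Set $\hat H_n(0)=0$. For each $r$ with $\Phi_r(n)>0$, set
$$\hat H_n\big(|\{i:N_i\ge r\}|\big)=\frac1n\Big(\sum_{i:N_i\ge r}N_i-\hat W_r\Big).$$
Interpolate linearly between these knots, and then truncate to $[0,1]$.

**Algorithm 2** GT-LFU

1. Cache nothing in slot 1.
2. In slot $t\ge2$, choose $k$ maximizing $\hat H_{t-1}(k)-P_t(k)$. Cache the first $k$ files in the LFU order.

Neither policy needs the horizon or future prices.

### C. Wait then Imitate (W-IMIT)

W-IMIT is intended for deferrable markets. It takes as input a permutation-invariant prior on $\mu$, and all conditional laws below refer to this prior. For each profile $\nu$, let $\pi_\nu$ be the first deterministic policy, in a fixed enumeration, that maximizes $\bar U^\pi(\nu)$.

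The policy $\pi_\nu$ may behave arbitrarily badly under any other profile. W-IMIT therefore feeds it artificial requests $y_t$ that have exactly the law it expects.

**Algorithm 3** W-IMIT

1. Let $n=\min\{T,\lceil 22T\log\log T/\log T\rceil\}$. For $t\le n$, cache nothing and set $y_t=x_t$.
2. Draw $\nu$ from the conditional law of $[\mu]$ given $x_1,\dots,x_n$. For $t=n,\dots,T-1$, perform steps 3–5.
3. In slot $t+1$, cache what $\pi_\nu$ would cache after the history $y_{n+1},\dots,y_t$.
4. Let $p_t$ be the law of the next request given the history $x_1,\dots,x_t$. Let $q_t$ be its law given the history $y_1,\dots,y_t$ and the profile $\nu$.
5. Receive $x_{t+1}$. Draw $y_{t+1}$ from its conditional law given $x_{t+1}$ under a maximal coupling of $p_t$ and $q_t$.

## IV. Main Results

### A. Fixed-Price Rental

**Theorem 1.** *Consider fixed-price markets with i.i.d. requests.*

*(a) For $L=2$, $C=1$ and $P=3/4$, every policy has $\sup_\mu\mathcal E^\pi(\mu)\ge\sqrt T/32-5$.*

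*(b) For every $1\le C\le T/2$, there is an instance with $L=2C$ on which R-LFU and R-FTPL, with any learning rates, have excess regret at least $\sqrt{CT}/512$.*

*(c) For all $L$, $C$, $P$ and $\mu$, we have $\mathcal E^{\text{S-LFU}}(\mu)=O(\sqrt T)$.*

Parts (a) and (c) determine the optimal worst-case order. Part (b) shows that the policies of [1] miss it by a factor of order at least $\sqrt C$.

### B. Short-Term Contracts

**Theorem 2.** *Consider any short-term market.*

*(a) For all $L$ and $\mu$, we have $\mathcal E^{\text{GT-LFU}}(\mu)=O(\sqrt{T\log T})$.*

*(b) Let $\pi'$ be a policy that never pays more than 1 in a slot. There is a policy that satisfies the bound in (a) and, on every individual request sequence, has expected utility at least that of $\pi'$ minus $O(\sqrt T)$.*

*(c) Fix a fixed-price market and a distribution $\mu$ whose $C$ largest entries do not sum to $P$. The static regret of GT-LFU is bounded in $T$. The same holds for the policy in (b) whenever it holds for $\pi'$.*

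Taking $\pi'$ to be R-FTPL adds the guarantee in (a) to the adversarial and stochastic guarantees of [1].

### C. General Contracts

**Theorem 3.** *Consider i.i.d. requests.*

*(a) For all sufficiently large $T$, there is a purchase market with $C=T$ and $L=T^2$ in which every policy has*
$$\sup_\mu\mathcal E^\pi(\mu)=\Omega\Big(\frac{T\log\log T}{\log T}\Big).$$

*(b) For every $L$, $T$ and deferrable market, there is a neutral policy with*
$$\sup_\mu\mathcal E^\pi(\mu)=O\Big(\frac{T\log\log T}{\log T}\Big).$$

By part (b), knowing the profile is worth $o(T)$ in every deferrable market, even when most files are requested only a bounded number of times. Part (a) shows that the rate is exact for this class. Together with Theorem 1(c), it quantifies a benefit of short-term contracts: for the same cache and library, not knowing the profile costs $O(\sqrt T)$ when renting and can cost $T^{1-o(1)}$ when buying.

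## V. Proofs

Notation introduced in a subsection is local to it. We use the bound of Barbour and Hall [23],
$$d_{\rm TV}\big(\mathrm{Bin}(n,p),\mathrm{Poi}(np)\big)\le p.\tag{1}$$

### A. Proof of Theorem 1(a)

Let $\delta=1/(8\sqrt T)$ and $\mu^\pm=(3/4\pm\delta,\,1/4\mp\delta)$. Under $\mu^+$, LFU holds the wrong file after $n$ requests with probability at most $e^{-n/8}$. Thus $V(\mu^+)\ge\delta T-9$. Also $V(\mu^-)\ge0$.

If $\pi$ rents in $K$ slots, then $U^\pi(\mu^\pm)\le\pm\delta\,\mathbb E_\pm K$. The Kullback–Leibler divergence between the two request sequences is at most $4\delta^2T/(3/16)=1/3$. By Pinsker's inequality their total variation distance is below $1/2$. Therefore
$$\mathcal E^\pi(\mu^+)+\mathcal E^\pi(\mu^-)\ge\delta(T-\mathbb E_+K+\mathbb E_-K)-9\ge\sqrt T/16-9.\qquad\square$$

### B. Proof of Theorem 1(b)

Let $\mu$ be uniform on $2C$ files and let $P=\frac12+\frac18\sqrt{C/T}$. Each rented slot loses $\frac18\sqrt{C/T}$ in expectation, so $V(\mu)=0$.

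For $C\le n<T$, put $Y=\sum_{j\le C}|N_{2j-1}(n)-N_{2j}(n)|$. Each difference has second moment $m=n/C\ge1$ and fourth moment at most $4m^2$. By Hölder's inequality its mean absolute value is at least $\sqrt m/2$. Thus $\mathbb EY\ge\sqrt{Cn}/2$ and $\mathbb EY^2\le Cn$. The Paley–Zygmund inequality gives $Y\ge\sqrt{Cn}/4$ with probability at least $1/16$.

On this event the $C$ largest counts sum to at least $(n+Y)/2>Pn$, so R-LFU rents. R-FTPL rents with conditional probability at least $1/2$, since the perturbation of that set is symmetric and independent of the counts. There are at least $T/2$ such values of $n$, which gives the bound. $\square$

### C. Proof of Theorem 1(c)

**Lemma 1.** *In a short-term market,*
$$V(\mu)\le\sum_{t=1}^T\mathbb E\max_k\big(H_{t-1}(k)-P_t(k)\big).$$
*Moreover, $\mathbb EH_n(k)$ is nondecreasing in $n$.*

*Proof.* Permute $\mu$ uniformly at random, which does not change the law of $H_n$. The posterior weight of a permutation is proportional to $\prod_i\mu_i^{N_i}$. Suppose $N_i\ge N_j$, and pair the permutations that differ by exchanging $i$ and $j$. A pair with $\{\mu_i,\mu_j\}=\{a,b\}$ contributes to the posterior mean of $\mu_i-\mu_j$ a nonnegative multiple of
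$$(a-b)(a^{N_i}b^{N_j}-a^{N_j}b^{N_i})\ge0.$$
So the first $k$ files in the LFU order maximize the posterior hit probability among sets of size $k$. The maximum is the posterior mean of $H_n(k)$, which proves the first claim. It also shows that $\mathbb EH_n(k)$ is the best hit probability obtainable from $n$ observations. An additional observation cannot reduce this. $\square$

**Lemma 2.** *Let $N_i\sim\mathrm{Poi}(\lambda_i)$ be independent, and let $S$ consist of the $C$ files with the largest counts, with random tie-breaking. Then $\operatorname{Var}\big(\sum_{i\in S}\lambda_i\big)\le c\sum_i\lambda_i$.*

*Proof.* We may assume $C<L$. Break ties by adding an independent uniform variable on $[0,1]$ to each $N_i$. The resulting score $Z_i$ has density $f_i(z)=\mathrm{Poi}(\lambda_i;r)$, where $r=\lfloor z\rfloor$. Put
$$v_i(z)=\mathbb P(Z_i>z)\,\mathbb P(Z_i\le z)\le\min\{\mathbb P(N_i\ge r),\mathbb P(N_i\le r)\}.$$
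We claim that
$$(\lambda_i-r)^2v_i\le\lambda_i,\qquad v_i\le e\sqrt{r+1}\,f_i,\qquad(\lambda_i-r)^2f_i\le\frac{c\lambda_i}{\sqrt{r+1}}.\tag{2}$$

The first bound is Chebyshev's inequality. For the second, $\mathbb P(N_i\ge r)/f_i$ increases with $\lambda_i$, while $\mathbb P(N_i\le r)/f_i$ does not. Their minimum is therefore at most $1/\mathrm{Poi}(r;r)\le e\sqrt{r+1}$.

The third bound is clear for $r=0$. For $r\ge1$, put $d=|\sqrt{\lambda_i}-\sqrt{r-1}|$. Stirling's bound and $\log x\le2(\sqrt x-1)$ give
$$f_i=\frac{\lambda_i}r\mathrm{Poi}(\lambda_i;r-1)\le\lambda_ir^{-3/2}e^{-d^2}.$$
Since $|\lambda_i-r|\le\sqrt r(1+d)^2$, the claim follows.

Let $Q_{ij}(z)=Q_{ji}(z)$ be the probability that exactly $C-1$ scores other than $Z_i,Z_j$ exceed $z$. Among the files other than $i$, the identity $j$ and score $z$ of the $C$-th highest have joint density $f_j(z)Q_{ij}(z)$. In particular,
$$\sum_{j\ne i}\int f_jQ_{ij}\,dz=1\quad\text{for every }i.\tag{3}$$
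Given all scores except $Z_i$, the sum over $S$ takes one of two values, which differ by $\lambda_i-\lambda_j$. The Efron–Stein inequality bounds its variance by the sum over $i$ of these expected conditional variances, namely
$$\sum_i\sum_{j\ne i}\int(\lambda_i-\lambda_j)^2v_if_jQ_{ij}\,dz.$$
By (2) and $(\lambda_i-\lambda_j)^2\le2(\lambda_i-r)^2+2(\lambda_j-r)^2$, the integrand is at most $c(\lambda_if_j+\lambda_jf_i)Q_{ij}$. Apply (3) to each of the two terms. $\square$

*Proof of Theorem 1(c).* Put $h_m=\mathbb EH_m(C)$ and $e_m=\mathbb E|H_m(C)-h_m|$. Lemma 2 with $\lambda_i=u\mu_i$ gives $\operatorname{Var}\mu(S)\le c/u$. Given their total, the Poisson counts are multinomial. Conditioning on the total and applying Jensen's inequality gives
$$\sum_m\mathrm{Poi}(u;m)\,e_m\le\sqrt{c/u}.$$
Integrate over $0<u\le2T$. For $m<T$ we have $\int_0^{2T}\mathrm{Poi}(u;m)\,du\ge1/2$, by Markov's inequality for a gamma variable of mean $m+1$. Hence $\sum_{m<T}e_m=O(\sqrt T)$, and Lemma 1 yields
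$$V(\mu)\le\sum_{t=1}^T(h_{t-1}-P)^++O(\sqrt T).$$

For $b\in\{0,1\}$, the update of S-LFU satisfies
$$z_t(b-\rho_t)\le\frac{\sqrt t}2\big[(b-\rho_t)^2-(b-\rho_{t+1})^2\big]+\frac1{2\sqrt t}.$$
The right side sums to at most $\frac32\sqrt T$ over any interval. Since $h_m$ is nondecreasing, the slots with $h_{t-1}>P$ form a final interval. Use $b=1$ there and $b=0$ before it. As $\mathbb Ez_t=h_{t-1}-P$,
$$U^{\text{S-LFU}}(\mu)=\sum_t\mathbb E[\rho_tz_t]\ge\sum_t(h_{t-1}-P)^+-3\sqrt T.\qquad\square$$

### D. Proof of Theorem 2

The first lemma is a standard property of multinomial counts.

**Lemma 3.** *For complex-valued functions $f_i$, we have $\operatorname{Var}\sum_if_i(N_i(n))\le2\sum_i\operatorname{Var}f_i(N_i(n))$.*

*Proof.* The $s$-th increment of the Doob martingale of $f_i(N_i(n))$ has the form $a_i(\mathbf 1\{x_s=i\}-\mu_i)$, where $a_i$ depends only on earlier requests. The conditional variance of the sum of these increments is
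$$\tfrac12\sum_{i\ne j}\mu_i\mu_j|a_i-a_j|^2\le2\sum_i\mu_i(1-\mu_i)|a_i|^2.$$
Take expectations and sum over $s$. $\square$

**Lemma 4.** *If $N\sim\mathrm{Poi}(\lambda)$, then $|\mathbb Eg_r(N)-r\,\mathrm{Poi}(\lambda;r)|\le c\lambda/\sqrt n$ for every $r$.*

*Proof.* The left side vanishes for $r<R_0$. Otherwise put $b(m)=\mathrm{Poi}(\lambda;m-1)$, so that $m\,\mathrm{Poi}(\lambda;m)=\lambda b(m)$. It suffices to prove
$$\Big|\sum_{R/2\le m\le3R}K_R(r-m)b(m)-b(r)\Big|\le ce^{-R_0/160}.\tag{4}$$
If $\lambda\le R/8$, a Chernoff bound gives $\sum_{m\ge R/2}b(m)\le e^{1-R/4}$. Since $|K_R|\le1$, (4) follows.

Suppose $\lambda>R/8$. Extending the sum to all $m$ changes it by at most $e^{-R/8}$. For a standard normal $Z$, let $k(\omega)=\mathbb P(|\omega-Z/\sqrt R|\le\theta)$. Then
$$K_R(j)=\frac1{2\pi}\int_{\mathbb R}k(\omega)e^{\mathrm i\omega j}d\omega,\qquad\int_{\mathbb R}k=2\theta.\tag{5}$$
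The Fourier transform of $b$ has modulus $e^{-\lambda(1-\cos\omega)}$, which is at most $e^{-R\omega^2/40}$ on $[-\pi,\pi]$. By Fourier inversion, the remaining error is at most
$$\int_{-\pi}^\pi(1-k(\omega))e^{-R\omega^2/40}d\omega+\int_{|\omega|>\pi}k(\omega)\,d\omega.$$
For $|\omega|\le\theta/2$ we have $1-k\le2e^{-R_0/8}$. For $|\omega|\ge\theta/2$ the exponential is at most $e^{-R_0/160}$. The last integral is at most $4e^{-2R}$, because $\theta\le1$. This proves (4). $\square$

**Lemma 5.** *For all $L$, $\mu$ and $n\ge1$,*
$$\mathbb E\max_k|\hat H_n(k)-H_n(k)|\le c\sqrt{\log(n+1)/n}.$$

*Proof.* Put $\lambda_i=n\mu_i$ and
$$W_r=\sum_i(N_i-\lambda_i)\mathbf 1\{N_i\ge r\},\qquad w_r=\sum_ir\,\mathrm{Poi}(\lambda_i;r).$$
Before truncation, the error at a knot is $|W_r-\hat W_r|/n$. The curve $H_n$ is linear between knots, truncation cannot increase the error, and $W_0=\hat W_0=0$. It therefore suffices to bound $\mathbb E\max_{1\le r\le n}|W_r-\hat W_r|$ by $O(\sqrt{R_0n})$. We do this in three steps.

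*Step 1: $W_r$ is close to $w_r$.* First let the $N_i$ be independent Poisson variables with means $\lambda_i$. Put $Y=N_i-\lambda_i$ and $Z=Y\mathbf 1\{N_i\ge r\}$, so that $\mathbb EZ=r\,\mathrm{Poi}(\lambda_i;r)$. For $|s|\le1$, let $a=\lambda_i(e^s-1-s)\le\lambda_is^2$ and $x=s\mathbb EZ$. Then $|x|\le|s|\sqrt{\lambda_i}$.

Since $Z\in\{0,Y\}$, we have $e^{sZ}-1-sZ\le e^{sY}-1-sY$. Hence $\mathbb Ee^{sZ}\le e^a+x$, and
$$\log\mathbb Ee^{s(Z-\mathbb EZ)}\le a+|x|(1-e^{-a})\le a+|x|\sqrt a\le2\lambda_is^2.$$
It follows that $|W_r-w_r|>\sqrt{24n\log n}$ has probability at most $2n^{-3}$.

Conditioning on $\sum_iN_i=n$ recovers the true law of the counts, and this event has probability at least $1/(e\sqrt n)$. Under the true law, $|W_r-w_r|\le2n$. A union bound now gives
$$\mathbb E\max_r|W_r-w_r|\le\sqrt{24n\log n}+4e.$$

*Step 2: $\mathbb E\hat W_r$ is close to $w_r$.* For $r\le n$ we have $|g_r|\le\sqrt{R_0n}$. By (1) and Lemma 4,
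$$|\mathbb E\hat W_r-w_r|\le2\sqrt{R_0n}+c\sqrt n.$$

*Step 3: $\hat W_r$ is close to its mean.* By Lemma 3,
$$\sum_{r<R_0}\operatorname{Var}\hat W_r\le2\sum_{r<R_0}r^2\,\mathbb E\Phi_r(n)\le2R_0n.$$
For a block $R\le r<2R$, put
$$Y_R(\omega)=\sum_iN_ie^{-\mathrm i\omega N_i}\mathbf 1\{R/2\le N_i\le3R\},\qquad n_R=\mathbb EY_R(0).$$
Lemma 3 gives $\operatorname{Var}Y_R(\omega)\le6Rn_R$. By (5),
$$\max_{R\le r<2R}|\hat W_r-\mathbb E\hat W_r|\le\frac1{2\pi}\int k(\omega)\,|Y_R(\omega)-\mathbb EY_R(\omega)|\,d\omega.$$
By Minkowski's inequality, the right side has second moment at most $(\theta/\pi)^2\,6Rn_R\le R_0n_R$. Each count lies in at most three of the intervals $[R/2,3R]$, so $\sum_Rn_R\le3n$. Altogether, $\mathbb E\max_r|\hat W_r-\mathbb E\hat W_r|^2\le5R_0n$. $\square$

*Proof of Theorem 2.* (a) In slot $n+1\ge2$, the chosen size is within $2\max_k|\hat H_n(k)-H_n(k)|$ of maximizing $H_n(k)-P_{n+1}(k)$. Slot 1 loses at most 1. Apply Lemmas 1 and 5 and sum over $n$.

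(b) GT-LFU never pays more than 1 in a slot, since $\hat H_n\le1$. Both policies thus have per-slot utilities in $[-1,1]$. Simulate both, and in each slot follow one of them chosen by exponential weights. With a decreasing learning rate, the expected loss against the better of two experts with bounded rewards is $O(\sqrt T)$ on every sequence [24, Theorem 2.3].

(c) We have $|\hat W_r|\le L\sqrt{R_0n}$. So $\hat H_n(C)$ is within $\|N(n)/n-\mu\|_1+L\sqrt{R_0/n}$ of the sum of the $C$ largest entries of $\mu$. Hence there is $\delta>0$ such that, for all large $n$, GT-LFU takes an optimal static action whenever $\|N(n)/n-\mu\|_1\le\delta$. The failure probabilities are summable by Hoeffding's inequality. In each slot, the expected regret of the policy in (b) is at most the sum of those of its two components. $\square$

### E. Proof of Theorem 3(a)

Put $\ell=\log T$, $a=\lceil2\log_2T\rceil$, $\beta=(\log\ell)/(8a)$, and
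$$\psi(u)=e^{-u}\Big(\frac u{u+\beta}\Big)^a.$$

**Lemma 6.** *There are probability measures $\nu_\pm$ on $[1,\infty)$ with means $O(\ell^{3/2})$, and a number $Z\in[1,\sqrt a]$, such that*
$$\int e^{-u\lambda}(d\nu_+-d\nu_-)=\psi(u)/Z\qquad(\operatorname{Re}u\ge0).$$

*Proof.* The Laguerre polynomials $\mathsf L_j$ are orthonormal for the weight $e^{-x}$ on $[0,\infty)$. They satisfy $\int_0^\infty e^{-px}\mathsf L_j(x)dx=(p-1)^j/p^{j+1}$ for $\operatorname{Re}p>0$. Put $Q=\sum_{j<a}\mathsf L_j$, and let $\sigma$ be the image of the signed measure $\delta_0-e^{-x}Q(x)dx$ under $x\mapsto1+x/\beta$. Summing a geometric series shows that $\sigma$ has Laplace transform $\psi$.

Since $\psi(0)=0$, the positive and negative parts of $\sigma$ have a common mass $Z$. The atom gives $Z\ge1$. By Cauchy–Schwarz, $\int e^{-x}|Q|\le\sqrt a$ and $\int xe^{-x}|Q|\le\sqrt{2a}$. So $Z\le\sqrt a$, and the normalized parts $\nu_\pm$ have means at most $1+\sqrt{2a}/\beta$. $\square$

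We define two priors, denoted $+$ and $-$. One special file has rate $T/2$. The rates of the ordinary files form a Poisson point process of intensity $\frac T2\nu_\pm(d\lambda)/\lambda$. These files receive distinct uniformly random names, and all remaining files have rate zero. Each file emits requests in continuous time as a Poisson process with its own rate, and $x_t$ is the $t$-th request. Given the rates, the $x_t$ are i.i.d. from the normalized rates $\mu$.

The expected number of ordinary files is at most $T/2$. So the $L=T^2$ names suffice except with probability $O(1/T)$, and in that case we take $\mu$ uniform. This changes the probabilities below by $O(1/T)$ and the utilities by $O(1)$, and we omit it from the notation.

**Lemma 7.** *Let $n=\lfloor\beta T/4\rfloor$, and let $D$ be the number of distinct files among $x_1,\dots,x_T$.*

*(i) The laws of $(x_1,\dots,x_n)$ under the two priors are at total variation distance $o(1)$.*

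*(ii) There are $d_\pm\le T/2$ with $\mathbb E_\pm|D-d_\pm|=O(\ell\sqrt T)$ and $d_+-d_-\ge cT\ell^{-3/4}$.*

*Proof.* The total rate has mean $T$ and variance $\frac T2\int\lambda\,d\nu_\pm=O(T\ell^{3/2})$. For $u\le1$, the number $J(u)$ of requests by time $u$ thus has mean $uT$ and variance $O(T\ell^{3/2})$.

(i) Put $s=\beta/2$. Then $J(s)\ge n$ with probability $1-o(1)$. For $r\ge1$, the numbers of ordinary files requested exactly $r$ times by time $s$ are independent Poisson variables with means
$$m_r^\pm=\frac{Ts}{2r}\int\mathrm{Poi}(s\lambda;r-1)\,d\nu_\pm.$$
Hence $m_r^+-m_r^-=Ts\,b_{r-1}/(2rZ)$, where $\sum_jb_jz^j=\psi(s(1-z))$.

If $|z|=1$ and $u=s(1-z)\ne0$, then $\operatorname{Re}(\beta/u)=1$. So $|\psi(u)|\le2^{-a}\le T^{-2}$. Parseval's identity and Cauchy–Schwarz give $\sum_r|m_r^+-m_r^-|\le1/T$, and this sum bounds the total variation distance between the two Poisson vectors. The count of the special file is independent of them and has the same law under both priors. Given all these numbers, the names and the order of the requests are uniformly random. This proves (i).

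(ii) The number of ordinary files requested by time 1 is Poisson with mean
$$d_\pm=\frac T2\int\frac{1-e^{-\lambda}}\lambda\,d\nu_\pm.$$
It differs from $D$ by at most $1+|J(1)-T|$, which gives the first bound. Also $d_+-d_-=\frac T{2Z}\int_0^1\psi(u)\,du$. The integrand is nonnegative, and it is at least $e^{-1-2a\beta}=e^{-1}\ell^{-1/4}$ on $[1/2,1]$. Finally, $Z=O(\sqrt\ell)$. $\square$

*Proof of Theorem 3(a).* Set $B=T-(d_++d_-)/2$ and $\gamma=(d_+-d_-)/2$. Then $n=\Theta(T\log\ell/\ell)$ and $n=o(\gamma)$. Never buying shows that $\mathbb E_+V(\mu)\ge0$. Buying at once and keeping every requested file earns $T-D-B$, so $\mathbb E_-V(\mu)\ge\gamma-O(\ell\sqrt T)$.

Fix a policy, and let $A$ be the event that it buys within the first $n$ slots. Let $F$ count its hits on first-time requests. A new file is uniform among the unseen names, so $\mathbb EF\le TC/(L-T)\le2$. Let $K$ count the repeated requests in the first $n$ slots. The popularity of the special file tends to $1/2$ in probability, so $K\ge n/4$ with probability $1-o(1)$.

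The policy scores at most $T-D+F$ hits, and at most $T-D+F-K$ outside $A$. Put $\zeta=|D-d_\pm|+F$. For large $T$, its realized utility is at most
$$-\gamma\mathbf 1_A+\zeta\ \text{ under }+,\qquad\gamma-\tfrac n4\mathbf 1\{A^c,\,K\ge n/4\}+\zeta\ \text{ under }-.$$
By Lemma 7,
$$\mathbb E_+\mathcal E^\pi(\mu)+\mathbb E_-\mathcal E^\pi(\mu)\ge\tfrac n4\big(\mathbb P_+(A)+\mathbb P_-(A^c)-o(1)\big)-O(\ell\sqrt T)\ge\tfrac n4(1-o(1)).$$
Some $\mu$ therefore has excess regret $\Omega(n)$. $\square$

### F. Proof of Theorem 3(b)

The first lemma is a version of the usual Good–Turing bound [12], [13]. Let $M_r(t)=\sum_i\mu_i\mathbf 1\{N_i(t)=r\}$.

**Lemma 8.** *For $t\ge1$ and $0\le r\le t$,*
$$\mathbb E\Big|M_r(t)-\frac{r+1}{t+1}\Phi_{r+1}(t)\Big|\le4\sqrt{\frac{r+1}t}.$$

*Proof.* Put $b=(r+1)/(t+1)\le1$. A binomial identity gives $\mathbb EM_r(t)=b\,\mathbb E\Phi_{r+1}(t+1)$. One request changes $\Phi_{r+1}$ by at most 1, so the bias is at most $b$. By Lemma 3,
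$$\operatorname{Var}M_r(t)\le2\sum_i\mu_i^2\,\mathbb P(N_i(t)=r)=2b\,\frac{r+2}{t+2}\,\mathbb E\Phi_{r+2}(t+2)\le2b.$$
Likewise $\operatorname{Var}(b\Phi_{r+1}(t))\le2b^2t/(r+1)\le2b$. The total error is at most $b+2\sqrt{2b}\le4\sqrt b$. $\square$

**Lemma 9.** *Let $(\mu,x)$ and $(\mu',y)$ be random pairs on one probability space. Suppose that $x$ is i.i.d. from $\mu$ given $\mu$, that $y$ is i.i.d. from $\mu'$ given $\mu'$, and that $x_t=y_t$ for $t\le n$. Let $\Phi'_r$ refer to $y$. Then, for $1\le n\le t\le T$ and $r\ge0$,*
$$\mathbb E|\Phi_r(t)-\Phi'_r(t)|\le40\,T^{1-n/(2T)}.$$

*Proof.* Put
$$G_t(z)=\sum_i(1-z^{N_i(t)})=L-\sum_r\Phi_r(t)z^r,\qquad D_\mu(u)=\sum_i(1-e^{-u\mu_i}),$$
and define $G'_t$ from $y$ in the same way. Let $|z|=1$ and condition on $\mu$. By Lemma 3, $G_t(z)$ has variance at most $8t$. By (1), its mean is within 2 of $D_\mu(t(1-z))$. Hence
$$\mathbb E|G_t(z)-D_\mu(t(1-z))|\le5\sqrt T,\tag{6}$$
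and likewise for $G'_t$ and $D_{\mu'}$.

For $\operatorname{Re}v\ge0$, define
$$F(v)=\frac{D_\mu(1/v)-D_{\mu'}(1/v)}{T+1/v},\qquad F(0)=0.$$
We have $|D_\mu(u)|\le\min\{|u|,2L\}$ when $\operatorname{Re}u\ge0$. So $F$ is continuous, is bounded by 2, and is holomorphic for $\operatorname{Re}v>0$. The map $z\mapsto1/(t(1-z))$ takes the unit circle minus $\{1\}$ onto the line $\operatorname{Re}v=1/(2t)$. Since $G_n=G'_n$, (6) gives $\mathbb E|F|\le10/\sqrt T$ on the line $\operatorname{Re}v=1/(2n)$.

Hadamard's three-lines theorem states that, for a bounded holomorphic function on a vertical strip that is continuous up to the boundary, the supremum of the modulus along a vertical line is log-convex in the position of the line. Fix $v_0$ with $\operatorname{Re}v_0=1/(2t)$, and choose a random $\xi$ with $|\xi|=1$ and $\xi F(v_0)=|F(v_0)|$. Applying the theorem to $v\mapsto\mathbb E[\xi F(v)]$ gives
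$$\mathbb E|F(v_0)|\le2^{1-n/t}(10/\sqrt T)^{n/t}\le10\,T^{-n/(2T)}.$$
As $|T+1/v_0|\le3T$, another use of (6) yields $\mathbb E|G_t(z)-G'_t(z)|\le40T^{1-n/(2T)}$ on the unit circle. The differences $\Phi'_r(t)-\Phi_r(t)$ are the Fourier coefficients of $G_t-G'_t$, so they obey the same bound. $\square$

**Lemma 10.** *Draw $\mu$ from any permutation-invariant prior and run W-IMIT with that prior. Then $(\nu,y)$ has the same law as $([\mu],x)$, and*
$$\mathbb E\,|\{t\le T:x_t\ne y_t\}|=O(T/\log T).$$

*Proof.* We may assume that $T$ exceeds a large absolute constant.

*Step 1: the law of $y$.* The laws agree up to slot $n$ by the choice of $\nu$. For $t\ge n$, the variables $\nu,y_1,\dots,y_t$ are generated from $x_1,\dots,x_t$ and private randomness. Given all of these, $x_{t+1}$ still has law $p_t$, so $y_{t+1}$ has law $q_t$. The first claim follows by induction.

We can therefore adjoin a variable $\mu'$ with $[\mu']=\nu$ such that $(\mu',y)$ is distributed as $(\mu,x)$. Then
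$$p_t(i)=\mathbb E[\mu_i\mid x_1,\dots,x_t],\qquad q_t(i)=\mathbb E[\mu'_i\mid\nu,y_1,\dots,y_t].$$

*Step 2: heavy files.* Put $\ell=\log T$ and $R=\lceil\ell^2\rceil$. Call a file *heavy* if $N_i(n)\ge R$, and *light* otherwise. There are at most $n/R$ heavy files. By Jensen's inequality and Cauchy–Schwarz, for $t\ge n$,
$$\mathbb E\sum_{i\text{ heavy}}\Big|p_t(i)-\frac{N_i(n)}n\Big|\le\sqrt{\frac nR}\;\mathbb E\Big\|\mu-\frac{N(n)}n\Big\|_2\le\frac1\ell.$$
The same holds for $q_t$. So the expected number of mismatches in which $x_t$ is heavy is at most $2T/\ell$.

*Step 3: light files have few requests.* Put $R'=\lceil\ell^3\rceil$ and $\kappa=2R/n$, so that $6\kappa T\le R'$. Let $\mathcal B$ be the event that some light file has $\mu_i>\kappa$ or $N_i(T)>R'$. At most $1/\kappa$ files have $\mu_i>\kappa$. Given $\mu$, Chernoff bounds yield
$$\mathbb P(\mathcal B\mid\mu)\le\kappa^{-1}e^{-R/4}+\sum_{i:\mu_i\le\kappa}(eT\mu_i/R')^{R'}\le Te^{-R/4}+2T2^{-R'}\le T^{-3}.$$

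*Step 4: few light files are ever mismatched.* A light file $i$ becomes *spoiled* in the first slot $t$ with $x_t\ne y_t$ and $i\in\{x_t,y_t\}$. An unspoiled light file has the same count in both sequences. Under the maximal coupling, it becomes spoiled in slot $t+1$ with conditional probability $|p_t(i)-q_t(i)|$. We sum these probabilities by count, suppressing the argument $t$. Counts above $R'$ contribute at most $2\mathbb P(\mathcal B)$ in expectation.

Fix $r\le R'$, and suppose that some unspoiled light file has count $r$. By invariance of the prior, $p_t$ has a common value $\alpha$ on the files with count $r$ in $x$. Similarly, $q_t$ has a common value $\alpha'$ on those with count $r$ in $y$. The contribution of count $r$ is at most
$$\Phi'_r|\alpha-\alpha'|\le|\Phi_r\alpha-\Phi'_r\alpha'|+\alpha|\Phi_r-\Phi'_r|.$$

Now $\Phi_r\alpha=\mathbb E[M_r\mid x_1,\dots,x_t]$. By Jensen's inequality, Lemma 8 remains true with this conditional expectation in place of $M_r$. The same applies to $\Phi'_r\alpha'$. Because the class contains a light file, $\alpha\le\kappa+\mathbb P(\mathcal B\mid x_1,\dots,x_t)$. Also $|\Phi_r-\Phi'_r|\le T$, including when $r=0$.

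The choice of $n$ gives $T^{-n/(2T)}\le\ell^{-11}$ and $T/n\le\ell$. By Lemmas 8 and 9, the expected contribution of count $r$ is at most
$$8\sqrt{\frac{r+1}n}+\Big(\frac{r+1}n+\kappa\Big)\frac{40T}{\ell^{11}}+T\,\mathbb P(\mathcal B)=O(\ell^{-7}).$$
Summing over $r\le R'$ and over slots, the expected number of spoiled files is $O(T\ell^{-4})$.

Every mismatch in which $x_t$ is light is a request for a spoiled file. Outside $\mathcal B$, each such file is requested at most $R'$ times. These mismatches therefore number $O(T/\ell)$ in expectation. $\square$

*Proof of Theorem 3(b).* Caching nothing has excess regret at most $T$, so we may assume that $T$ is large.

There are finitely many deterministic policies. For each, $V(\mu)-\bar U^\pi(\mu)$ is continuous on the simplex and invariant under permutations. By the minimax theorem, it suffices to bound $\mathbb E[V(\mu)-U^\pi(\mu)]$ for each permutation-invariant prior, using a policy that may depend on the prior. The resulting minimax policy is then made neutral by random renaming.

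Fix such a prior and run W-IMIT. For the analysis, extend $y$ by $n$ further requests drawn from $\mu'$. Given $\nu$, the distribution $\mu'$ is a uniformly random permutation of $\nu$. Hence $\pi_\nu$ has expected utility $\mathbb EV(\nu)=\mathbb EV(\mu)$ on $y_{n+1},\dots,y_{n+T}$.

W-IMIT produces the same schedule, postponed by $n$ slots and cut off at the horizon. Since the market is deferrable, it pays no more. It loses at most $n$ hits through the cutoff, and at most one hit in each slot with $x_t\ne y_t$. By Lemma 10,
$$\mathbb E\big[V(\mu)-U^{\text{W-IMIT}}(\mu)\big]\le n+O\Big(\frac T{\log T}\Big)=O\Big(\frac{T\log\log T}{\log T}\Big).\qquad\square$$
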